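# On the Power of a Single Outlier in Two-Stage Stochastic Optimization with Independent Demands

Claude

*Autonomous unpublished manuscript*

We determine how well a two-stage stochastic linear optimization problem can be approximated in polynomial time when its right hand side is a non-negative affine function of independent non-negative demands with regular tails. The constraint matrices are arbitrary, the costs and variables are non-negative, and recourse costs may be exponentially large. Static robust solutions give guarantees in this model only for bounded demands.

We associate with each demand law $F$ a number $\alpha(F)$, defined by a one-dimensional inequality, and prove that achieving any ratio below $\alpha(F)$ is NP-hard. Suppose that the tail of $F$ is *regular*: light, asymptotically exponential, or heavy with a regularly decreasing hazard rate and a finite moment of order above one. Then every ratio above $\alpha(F)$ is achieved in randomized polynomial time, given access to the quantiles of $F$. The algorithm solves a linear program over sampled scenarios that each contain one planted outlier, and scales the solution.

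The threshold $\alpha(F)$ is $1$ for lognormal and finite-mean Pareto demands, $e/(e-1)$ for exponential demands, and infinite for Poisson and truncated normal demands. For bounded demands it is the guarantee of the static solution. The result extends to a class of random costs and, up to an exponentially small additive error, to any fixed number of stages.

*Key words:* stochastic optimization; robust optimization; stochasticity gap; approximation threshold; importance sampling

*MSC Subject Classification:* Primary: 90C15; secondary: 68Q17, 60E15

---

## 1. Introduction

A two-stage stochastic linear program with independent random data has exponentially or infinitely many scenarios. Solving it is #P-hard; see Dyer and Stougie [12], Hanasusanto et al. [14] and Buchheim [7]. For fixed recourse, these results concern very small errors and do not say which constant factors are achievable.

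The standard remedy is sampling. Shapiro and Nemirovski [19] bound the number of samples in terms of the variability of the recourse cost. Shmoys and Swamy [20] give an approximation scheme for a class of problems, with running time polynomial in the ratio of second-stage to first-stage costs. These parameters can be exponential in the input size, and they are large when a plan must protect against rare and expensive events. Already for a newsvendor with exponential demand and shortage penalty $\lambda$, the optimal order is decided by events of probability $1/\lambda$.

Bertsimas and Goyal [4] obtained a guarantee that involves no such parameter. For arbitrary constraint matrices and a symmetric distribution of non-negative right hand sides, they showed that a static robust solution costs at most twice the stochastic optimum. They called the ratio of the two costs the *stochasticity gap*, and showed that it is unbounded without symmetry or with random costs. Bertsimas et al. [5] extended the bound to other compact sets and to several stages. If a demand is unbounded, however, no static solution is feasible. This excludes the exponential, Poisson, normal and lognormal models of demand.

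In this paper we ask which demand laws admit a guarantee of this kind, by any polynomial time method, and what the best guarantee is. We answer both questions for independent demands with regular tails. Among unbounded laws, the heavy tails turn out to be easy and the light tails hard. Exponential tails form the boundary, where the threshold is a constant greater than one.

The closest algorithmic work concerns rare events. Nemirovski and Shapiro [17] amplify the noise to obtain safe scenario approximations of chance constraints, and Choi et al. [8] scale the decisions. Blanchet et al. [6] give constant approximations for heavy-tailed chance constraints. Deo and Murthy [11] construct importance samplers that do not depend on the loss function. The optimality guarantees in this line of work are asymptotic in the risk level for a fixed problem. A polynomial time algorithm needs bounds that are uniform in the dimension and in the constraint matrices. We are not aware of an earlier constant-factor guarantee of that kind for the model below with unbounded demands.

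### 1.1 Models

We consider the problem $\Pi_{Stoch}$ of [4] with continuous variables:

$$
\begin{aligned}
z_{Stoch}&=\inf_{x\ge 0} f_{Stoch}(x),\qquad f_{Stoch}(x)=c^Tx+\mathbb E\,Q(x,\xi),\\
Q(x,\xi)&=\min\{d^Ty \mid Ax+By\ge b(\xi),\ y\ge 0\},\qquad b(\xi)=b^0+D\xi .
\end{aligned}\tag{1.1}
$$

The matrices $A\in\mathbb Q^{m\times n_1}$ and $B\in\mathbb Q^{m\times n_2}$ are arbitrary. The data $c,d,b^0$ and $D\in\mathbb Q^{m\times n}$ are rational and non-negative. We write $L$ for the encoding length, and set $Q=+\infty$ if the second stage is infeasible.

The *demands* $\xi_1,\dots,\xi_n$ are independent. Their laws belong to a fixed finite family $\mathcal F$ of laws on $\mathbb R_+$ with finite positive means. The matrix $D$ allows different scales and positively correlated right hand sides.

For a random variable $\xi$ with law $F$, let

$$
\bar F(t)=\mathbb P(\xi>t),\qquad \Lambda(t)=-\log\bar F(t),\qquad \theta(F)=\sup\{s\ge0\mid \mathbb E e^{s\xi}<\infty\}.
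$$

**DEFINITION 1.1** *A law $F$ is regular if it is of one of the following types.*

*(i) Light: $\theta(F)=\infty$.*

*(ii) Exponential: $\Lambda(t)/t$ has a limit in $(0,\infty)$. This limit is then $\theta(F)$.*

*(iii) Heavy: $\mathbb E\xi^{1+\gamma}<\infty$ for some $\gamma>0$, and there are $t_0>0$ and $\rho\in(0,1)$ such that, on $[t_0,\infty)$, the function $\Lambda$ is finite and continuously differentiable and $t^\rho\Lambda'(t)$ is non-increasing.*

Bounded, Poisson and truncated normal laws are light. Gamma, geometric and negative binomial laws are of exponential type. Lognormal laws, Pareto laws with finite mean and Weibull laws with shape below one are heavy.

**DEFINITION 1.2** *The number $\alpha(F)$ is the infimum of all $\alpha\ge1$ such that*

$$
\log\mathbb E\,e^{s(\xi/\alpha-a)^+}\le s\,\mathbb E(\xi-a)^+\qquad\text{for all } a\ge0,\ 0<s<\theta(F).\tag{1.2}
$$

*It is $\infty$ if there is no such $\alpha$. We put $\alpha(\mathcal F)=\max_{F\in\mathcal F}\alpha(F)$.*

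Inequality (1.2) compares two newsvendors with stock $a$. One is risk neutral and faces demand $\xi$. The other has exponential disutility and faces the reduced demand $\xi/\alpha$. The left side is non-increasing in $\alpha$, so (1.2) holds for every $\alpha>\alpha(F)$.

**DEFINITION 1.3** *An $\alpha$-approximation algorithm is a randomized polynomial time algorithm that, on every instance with $0<z_{Stoch}<\infty$, returns with probability at least $2/3$ a vector $x\ge0$ with $f_{Stoch}(x)\le\alpha\, z_{Stoch}$.*

We use the quantile function $q_F(r)=\inf\{t\ge0\mid\Lambda(t)\ge r\}$. A *scenario* is a vector $\omega\in\mathbb R^n_+$, and $\mu$ is the measure under which its components are independent standard exponential variables. If $F_i$ is the law of the $i$th demand, we may take $\xi_i=q_{F_i}(\omega_i)$. Thus $\omega_i$ measures how unusual that demand is. Our algorithms assume that exponential variables can be drawn, and $q_F$ evaluated at them, to polynomially many bits in polynomial time.

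### 1.2 Our Contributions

Our main result is the following.

**THEOREM 1.1** *Let $\mathcal F$ be a finite family of regular laws. For every $\alpha>\alpha(\mathcal F)$, the problem $\Pi_{Stoch}$ has an $\alpha$-approximation algorithm. For $1\le\alpha<\alpha(\mathcal F)$ it has none, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The degree of the polynomial in the running time depends on $\mathcal F$ and $\alpha$. Table 1 lists the resulting thresholds.

| Demand law | Stochasticity gap | Threshold $\alpha(F)$ |
|---|---|---|
| Heavy type (lognormal, finite-mean Pareto) | $\infty$ | $1$ |
| Exponential distribution | $\infty$ | $e/(e-1)$ |
| Any law of exponential type | $\infty$ | in $(1,\infty)$ |
| Light and unbounded (Poisson, truncated normal) | $\infty$ | $\infty$ |
| Bounded, with maximum $u$ | $u/\mathbb E\xi$ | $u/\mathbb E\xi$ |

Table 1: Worst-case ratio of the static solution, and approximation threshold if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, for model (1.1) with independent demands.

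**Upper Bound.** A linear program may fail because many demands are moderately large together, and there are exponentially many such patterns. We show that, for laws of exponential or heavy type, they need not be searched. After scaling by $\alpha>\alpha(\mathcal F)$, their probability is accounted for by scenarios in which one demand alone is about as unlikely as the failure. This *single-outlier principle* (Theorem 3.2) holds for all closed convex down-closed sets, in every dimension. It leads to a scenario generator that depends on the instance only through its size and its demand laws.

**Lower Bound.** We turn any violation of (1.2) into an NP-hard family of instances with one first-stage variable. No regularity is needed. The instances use an exponentially large penalty, written with polynomially many bits.

**Extensions.** With integer first-stage variables, mixed integer programs of polynomial size give ratio $2+\epsilon$ for exponential distributions and laws of heavy type. The threshold is unchanged by random costs such as the independent uniform costs that make the stochasticity gap unbounded in [4]. It is also unchanged for any fixed number of stages, up to an exponentially small additive error.

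**Earlier Ideas.** The scaling step is from [4], as is the algorithm for bounded demands. Importance sampling that changes one component at a time goes back in stochastic programming to Dantzig and Glynn [9] and Infanger [15]. The one-big-jump principle is classical for heavy-tailed sums [3, 10]. Our use of a product inequality and a distance function follows Maurey [16], and (1.2) has the form of a dual weak transport inequality in the sense of Gozlan et al. [13]. Encoding Label Cover by linear equations goes back to Arora et al. [1].

**Outline.** Section 2 evaluates $\alpha(F)$. Sections 3 and 4 prove the two halves of Theorem 1.1. Section 5 treats random costs and several stages.

## 2. The Threshold for Different Tails

In this section we verify the last column of Table 1. We use the identities

$$
\mathbb E(\xi-a)^+=\int_a^\infty\bar F(t)\,dt,\qquad
\mathbb E e^{s(\xi/\alpha-a)^+}=1+s\int_a^\infty e^{s(t-a)}\bar F(\alpha t)\,dt.\tag{2.1}
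$$

**THEOREM 2.1** *(i) If $F$ is light and $u\le\infty$ is the supremum of its support, then $\alpha(F)=u/\mathbb E\xi$.*

*(ii) If $F$ is of exponential type, then $1<\alpha(F)<\infty$. For an exponential distribution, $\alpha(F)=e/(e-1)$.*

*(iii) If $F$ is of heavy type, then $\alpha(F)=1$.*

PROOF. (i) Put $a=0$ in (1.2), divide by $s$ and let $s\to\infty$. This gives $u/\alpha\le\mathbb E\xi$. Conversely, if $u/\alpha\le\mathbb E\xi$, then almost surely $(\xi/\alpha-a)^+\le(\mathbb E\xi-a)^+\le\mathbb E(\xi-a)^+$.

(ii) For $a=0$ and $\alpha=1$, inequality (1.2) fails by the strict form of Jensen's inequality. By continuity it also fails for $\alpha$ close to one.

Write $\theta=\theta(F)$. There are $c_1,c_2>0$ with $c_1e^{-2\theta t}\le\bar F(t)\le c_2e^{-\theta t/2}$ for all $t\ge0$. The first integral in (2.1) is at least $c_1e^{-2\theta a}/(2\theta)$. For $\alpha\ge4$ and $s<\theta$, the second is at most $c_2e^{-2\theta a}/(\alpha\theta/2-\theta)$. Since $\log(1+v)\le v$, (1.2) holds for large $\alpha$.

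For an exponential distribution, we may rescale so that the mean is one. The quantity $s^{-1}\log\mathbb Ee^{sY}$ is non-decreasing in $s$. Hence (1.2) is equivalent to its limiting case $s=1$, which for $\alpha>1$ reads

$$
1+\frac{v^\alpha}{\alpha-1}\le e^v\qquad\text{for all } v=e^{-a}\in(0,1].\tag{2.2}
$$

At $v=1$ this requires $\alpha\ge e/(e-1)$. Now let $\alpha=e/(e-1)$, and let $J$ take each value $j\ge1$ with probability $1/((e-1)j!)$. Then $\mathbb EJ=\alpha$, and Jensen's inequality gives

$$
\frac{e^v-1}{e-1}=\mathbb Ev^J\ge v^{\alpha}.
$$

This is (2.2), because $1/(\alpha-1)=e-1$.

(iii) Here $\Lambda'(t)\to0$. Thus $\theta(F)=0$, and (1.2) imposes no condition. $\square$

## 3. Upper Bound under Right Hand Side Uncertainty

In this section we prove the following theorem.

**THEOREM 3.1** *If $\mathcal F$ is a finite family of regular laws and $\alpha>\alpha(\mathcal F)$, then $\Pi_{Stoch}$ has an $\alpha$-approximation algorithm.*

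By Theorem 2.1, each law in such a family is bounded, of exponential type or of heavy type. Bounded demands will be removed at the start of the proof. Until then, we assume that all laws in $\mathcal F$ are of exponential or heavy type. By Hölder's inequality, there are then constants $C_1,\gamma_1>0$ such that

$$
\mathbb E[\xi_i\mathbf 1_{\mathcal A}]\le C_1\,\mu(\mathcal A)^{\gamma_1}\qquad\text{for every } i \text{ and every event }\mathcal A.\tag{3.1}
$$

### 3.1 A Single-Outlier Principle for Convex Sets

A set $K\subseteq\mathbb R^n_+$ is *down-closed* if $0\le u\le v$ and $v\in K$ imply $u\in K$.

**THEOREM 3.2** *Let $\mathcal F$ be a finite family of laws of exponential or heavy type, let $\alpha>\alpha(\mathcal F)$ and let $0<\epsilon<1$. There is a constant $C$ such that the following holds for every $n$, with $N=(2n)^C$. If $K\subseteq\mathbb R^n_+$ is closed, convex and down-closed, and $p=\mu(\xi/\alpha\notin K)>0$, then*

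$$
\mu\Big(\xi\notin K,\ \max_i\omega_i\ge\log\frac1{Np}\Big)\ge(1-\epsilon)\,p .\tag{3.2}
$$

We first establish a truncated form of (1.2) that also has content for heavy tails.

**LEMMA 3.1** *Let $F$ be of exponential or heavy type, let $\alpha>\alpha(F)$ and let $0<\delta<1$. There are $\kappa,r_0,\bar s>0$ such that, for every $r\ge r_0$, the numbers $q=q_F(r)$ and $s=(1-\delta)r/q$ satisfy $s\le\bar s$, $\bar F(\delta q)\le e^{-\kappa r}$, and*

$$
\mathbb E\big[e^{s(\xi/\alpha-a)^+}\mathbf 1_{\xi\le q}\big]\le\exp\big(s\,\mathbb E(\xi-a)^++e^{-\kappa r}\big)\qquad\text{for all }a\ge0.\tag{3.3}
$$

PROOF. If $F$ is of exponential type, then $r/q\to\theta(F)$ and $\Lambda(\delta q)/r\to\delta$ as $r\to\infty$. For large $r$ we have $s<\theta(F)$, and (3.3) follows from (1.2).

Let $F$ be of heavy type. The hazard rate $h=\Lambda'$ is non-increasing on $[t_0,\infty)$ and tends to zero. Fix $t_1\ge t_0$ with $\Lambda(t_1)>0$. For large $t$, concavity gives $\Lambda(t)-th(t)\ge\Lambda(t_1)-t_1h(t)>0$. After increasing $t_0$, we may therefore assume that $\Lambda(t)/t$ decreases on $[t_0,\infty)$. For large $r$ we have $\Lambda(q)=r$, and so

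$$
\Lambda(u)\ge ru/q\ge su\qquad\text{for } t_0\le u\le q.\tag{3.4}
$$

In particular, $\bar F(\delta q)\le e^{-\delta r}$ for large $r$. Also $s\to0$ as $r\to\infty$.

Put $\beta=\sqrt\alpha>1$, and fix $\eta\in(0,1/2]$ with $(1-\rho)\eta^{-\rho}\ge2/(\alpha-\beta)$. We claim that, for large $r$,

$$
e^{st}\bar F(\alpha t)\le\beta\bar F(\beta t)+e^{-(1-1/\alpha)\eta r}\qquad\text{for }0\le t\le q/\alpha.\tag{3.5}
$$

This is clear if $st\le\log\beta$. Otherwise $t\ge t_0$, since $s$ is small. Let $u=\alpha t$. If $\Lambda(u)\ge\eta r$, then (3.4) gives $st-\Lambda(u)\le-(1-1/\alpha)\Lambda(u)$, and (3.5) follows.

If $\Lambda(u)<\eta r$, then $u/q<\eta$ by (3.4). Since $v^\rho h(v)$ is non-increasing,

$$
\frac r2\le\Lambda(q)-\Lambda(u)\le h(u)u^\rho\int_0^qv^{-\rho}\,dv\le\frac{h(u)\,q\,\eta^\rho}{1-\rho}.
$$

Thus $h(u)\ge s/(\alpha-\beta)$. It follows that $\Lambda(\alpha t)-\Lambda(\beta t)\ge(\alpha-\beta)t\,h(u)\ge st$, which proves (3.5) in the last case.

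As in (2.1), the left side of (3.3) is at most

$$
1+s\int_{[a,\,q/\alpha]}e^{st}\bar F(\alpha t)\,dt\le1+s\int_{\beta a}^\infty\bar F(t)\,dt+re^{-(1-1/\alpha)\eta r},
$$

where we used (3.5) and $sq\le r$. The last integral is at most $\mathbb E(\xi-a)^+$. Choosing $\kappa<\min\{\delta,(1-1/\alpha)\eta\}$ and $r_0$ large completes the proof. $\square$

The next lemma extends (3.3) to higher dimensions with the same $\alpha$.

**LEMMA 3.2** *Suppose that each $\xi_i$ satisfies (3.3) with parameters $q_i,s_i$ and common $\alpha,\kappa,r$. Let $g:\mathbb R^n_+\to\mathbb R$ be convex, non-decreasing, and $s_i$-Lipschitz in its $i$th argument for every $i$. Then*

$$
\mathbb E\big[e^{g(\xi/\alpha)}\mathbf 1_{\xi_i\le q_i\ \forall i}\big]\le\exp\big(\mathbb Eg(\xi)+ne^{-\kappa r}\big).
$$

PROOF. Let $n=1$. We can write $g(t)=g(0)+s\int(t-a)^+\,d\lambda(a)$ for a probability measure $\lambda$ on $[0,\infty]$, where $a=\infty$ contributes the zero function. By Jensen's inequality,

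$$
e^{g(\xi/\alpha)-\mathbb Eg(\xi)}\le\int\exp\big(s(\xi/\alpha-a)^+-s\,\mathbb E(\xi-a)^+\big)\,d\lambda(a).
$$

Multiply by $\mathbf 1_{\xi\le q}$, take expectations and apply (3.3).

For general $n$, apply this to the last argument with the others fixed. At the price of a factor $\exp(e^{-\kappa r})$, this replaces $g$ by $v\mapsto\mathbb Eg(v,\xi_n)$. The new function satisfies the hypotheses in dimension $n-1$, and the lemma follows by induction. $\square$

**PROOF OF THEOREM 3.2.** Choose $\alpha_0$ with $\alpha(\mathcal F)<\alpha_0<\alpha$, and $\delta\in(0,1)$ with $(\alpha/\alpha_0)(1-\delta)^2\ge1+\delta$. Take $\kappa,r_0,\bar s$ from Lemma 3.1 for $\alpha_0$ and $\delta$, valid for all laws in $\mathcal F$. Choose $C_0$ such that $N_0=(2n)^{C_0}$ satisfies, for every $n$,

$$
2n/N_0\le1/2,\qquad n\bar s\,C_1(2n/N_0)^{\gamma_1}\le1.\tag{3.6}
$$

Then choose $C>C_0$ such that, for every $n$, each $r\ge\log(N/N_0)$ satisfies

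$$
r\ge r_0,\qquad e^{-\kappa r}\le1/N_0,\qquad N_0e^{2-\delta r}\le\epsilon.\tag{3.7}
$$

Since $K$ is down-closed, $\xi/\alpha\notin K$ implies $\xi\notin K$. This proves (3.2) if $Np\ge1$. Otherwise put $r=\log(1/(N_0p))$, which satisfies (3.7). It suffices to prove

$$
\mu\big(\xi\notin K,\ \max_i\omega_i\ge r\big)\ge(1-\epsilon)p.\tag{3.8}
$$

Let $q_i=q_{F_i}(r)$ and $s_i=(1-\delta)r/q_i$. Write $\xi^{(i)}$ for the vector $\xi$ with its $i$th component replaced by $q_i$.

*Case 1: $\mu(\xi^{(i)}\notin K)\ge1/N_0$ for some $i$.* The event $\omega_i\ge r$ is independent of $\xi^{(i)}$ and implies $\xi\ge\xi^{(i)}$. The left side of (3.8) is therefore at least $e^{-r}/N_0=p$.

*Case 2: $\mu(\xi^{(i)}\notin K)<1/N_0$ for all $i$.* Consider the demand vectors that can absorb any one outlier,

$$
K_0=\{u\in\mathbb R^n_+\mid u+(1-\delta)q_ie_i\in K\text{ for all } i\},
$$

where $e_i$ is the $i$th unit vector. This is a closed convex subset of $K$. If $\xi^{(i)}\in K$ and $\xi_i\le\delta q_i$ for all $i$, then $\xi\in K_0$. Hence

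$$
\mu(\xi\notin K_0)\le n/N_0+ne^{-\kappa r}\le2n/N_0 .
$$

In particular $K_0$ is non-empty. Define

$$
g(v)=\inf_{u\in K_0}\sum_is_i(v_i-u_i)^+ .
$$

This function satisfies the hypotheses of Lemma 3.2. It vanishes on $K_0$ and obeys $0\le g(v)\le\sum_is_iv_i$. By (3.1) and (3.6), $\mathbb Eg(\xi)\le1$.

Suppose that $g(v)<(1-\delta)^2r$. Then, for some $u\in K_0$, the numbers $\lambda_i=(v_i-u_i)^+/((1-\delta)q_i)$ have sum less than one. The vector $u+\sum_i\lambda_i(1-\delta)q_ie_i$ is a convex combination of points of $K$, and it dominates $v$. So $v\in K$.

Consequently, $\xi/\alpha\notin K$ implies

$$
g(\xi/\alpha_0)\ge\frac\alpha{\alpha_0}\,g(\xi/\alpha)\ge\frac{\alpha}{\alpha_0}(1-\delta)^2r\ge(1+\delta)r,
$$

where the first inequality holds because $g$ is convex and $g(0)=0$. If $\max_i\omega_i<r$, then $\xi_i\le q_i$ for all $i$. Markov's inequality and Lemma 3.2 now give

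$$
\mu\big(\xi/\alpha\notin K,\ \max_i\omega_i<r\big)\le e^{2-(1+\delta)r}=N_0e^{2-\delta r}p\le\epsilon p .
$$

Subtracting this from $p$ proves (3.8). $\square$

### 3.2 Scenarios with a Single Outlier

Fix an integer $R\ge1$. We generate a scenario in three steps:

1. Draw $\omega$ from $\mu$.
2. Independently, choose $i\in\{1,\dots,n\}$ and $j\in\{0,\dots,R\}$ uniformly.
3. Add $j$ to $\omega_i$.

The resulting law $\nu$ has density $1/\pi$ with respect to $\mu$, where

$$
\frac1{\pi(\omega)}=\frac1{n(R+1)}\sum_{i=1}^n\sum_{j=0}^Re^j\,\mathbf 1_{\omega_i\ge j}.\tag{3.9}
$$

Draw $\omega^1,\dots,\omega^S$ independently from $\nu$, and solve

$$
\hat z=\min_{x\ge0}\ c^Tx+\hat V(x),\qquad \hat V(x)=\frac1S\sum_{l=1}^S\pi(\omega^l)\,Q(x,\xi(\omega^l)).\tag{3.10}
$$

This is a linear program with $S$ copies of the second stage. For each $x$, the mean of $\hat V(x)$ is $\mathbb E\,Q(x,\xi)$. Therefore $\mathbb E\hat z\le z_{Stoch}$. The remaining task is to show that $\hat V$ does not miss rare and expensive events.

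**LEMMA 3.3** *Suppose that all demands are unbounded and $z_{Stoch}<\infty$. There is $M\le2^{\mathrm{poly}(L)}$ such that, for every $x\ge0$, the function $Q(x,\cdot)$ on $\mathbb R^n_+$ is either identically $+\infty$, or finite, convex, non-decreasing and $M$-Lipschitz in each argument. If $z_{Stoch}>0$, then $z_{Stoch}\ge2^{-\mathrm{poly}(L)}$.*

PROOF. Convexity and monotonicity are immediate. Some $x$ has $Q(x,\xi)<\infty$ almost surely. The demands are independent and unbounded, so for this $x$ the function $Q(x,\cdot)$ is finite everywhere.

Thus the closed cone $\{v\mid By\ge v\text{ for some }y\ge0\}$ contains $b^0-Ax+tDe_i$ for all $t\ge0$. Dividing by $t$ and letting $t\to\infty$ shows that it contains $De_i$. A basic solution $y^i\ge0$ of $By^i\ge De_i$ has cost at most $M=2^{\mathrm{poly}(L)}$. Adding multiples of $y^i$ gives $Q(x',v+te_i)\le Q(x',v)+Mt$ for all $x',v,t\ge0$. This proves the first assertion.

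Let $z_1$ be the value of the deterministic linear program with right hand side $b(\mathbf 1)$, where $\mathbf 1$ is the vector of ones. Jensen's inequality and scaling give $z_{Stoch}\ge\min\{1,\min_i\mathbb E\xi_i\}\,z_1$. If $z_1>0$, then $z_1\ge2^{-\mathrm{poly}(L)}$. If $z_1=0$, with optimal first stage $x^1$, then for $t\ge1$,

$$
f_{Stoch}(tx^1)\le M\sum_i\mathbb E(\xi_i-t)^+ .
$$

The right side tends to zero as $t\to\infty$, so $z_{Stoch}=0$. $\square$

**LEMMA 3.4** *Let $\mathcal F$ and $\alpha$ be as in Theorem 3.2, fix $0<\epsilon<1/4$, and suppose that $z_{Stoch}<\infty$. For $\tau,\eta\in(0,1)$, one can choose $R$ and $S$ polynomial in $L$, $\log(1/\tau)$ and $\log(1/\eta)$ such that, with probability at least $1-\eta$,*

$$
\hat V(x)\ge(1-2\epsilon)\,\mathbb E\,Q(x,\xi/\alpha)-\tau\qquad\text{for all }x\ge0.\tag{3.11}
$$

PROOF. By Lemma 3.3, we need only consider the set $X$ of those $x$ for which $Q(x,\cdot)$ is finite. Choose $R$ with $MnC_1e^{-\gamma_1R}\le\tau$, and put $W=e\,n(R+1)N$.

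Fix $x\in X$ and write

$$
f=Q(x,\cdot),\qquad v=\mathbb Ef(\xi/\alpha),\qquad p(t)=\mu(f(\xi/\alpha)>t).
$$

We first show that enough of the mean survives when each weighted sample is capped at $Wv$:

$$
\mathbb E_\nu\min\{\pi f(\xi),Wv\}\ge(1-\epsilon)v-\tau.\tag{3.12}
$$

Let $t^*=\inf\{t\ge0\mid p(t)<e^{-R}\}$, and consider $0<t<t^*$. Then $\log(1/(Np(t)))\le R$. If $\max_i\omega_i\ge\log(1/(Np(t)))$, a single term of (3.9) shows that $\pi\le Wp(t)$. Also $p(t)\le v/t$ by Markov's inequality. Theorem 3.2 with $K=\{f\le t\}$ therefore gives

$$
\mu\big(f(\xi)>t,\ Wv/\pi\ge t\big)\ge(1-\epsilon)p(t).
$$

The left side of (3.12) equals $\mathbb E_\mu\min\{f(\xi),Wv/\pi\}$. By integration over $t$, it is at least $(1-\epsilon)\int_0^{t^*}p(t)\,dt$.

Next, $t^*\ge f(0)$, and $p(t^*)\le e^{-R}$ by right continuity. Hence

$$
\int_{t^*}^\infty p(t)\,dt=\mathbb E\big(f(\xi/\alpha)-t^*\big)^+\le M\sum_i\mathbb E\big[\xi_i\mathbf 1_{f(\xi/\alpha)>t^*}\big]\le\tau,
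$$

where the last step uses (3.1). Since $v=\int_0^\infty p(t)\,dt$, this proves (3.12).

To obtain uniformity in $x$, consider the class of sets

$$
\{\omega\mid\pi(\omega)Q(x,\xi(\omega))>t\},\qquad x\in X,\ t\in\mathbb R.
$$

For fixed $\omega$, duality expresses $Q(\cdot,\xi(\omega))$ on $X$ as a maximum of at most $2^{m+n_2}$ affine functions, one for each vertex of $\{w\ge0\mid B^Tw\le d\}$. The membership of $k$ given scenarios is thus determined by the signs of at most $k2^{m+n_2}$ affine functions of $(x,t)$. These have at most $(2k2^{m+n_2}+1)^{n_1+1}$ sign patterns. The class therefore has VC dimension polynomial in $L$.

By the theorem of Vapnik and Chervonenkis [21], a sample of size polynomial in the VC dimension, $W/\epsilon$ and $\log(1/\eta)$ estimates the probabilities of all sets in the class within $\epsilon/W$, with probability at least $1-\eta$. On this event, integration over $0\le t\le Wv$ gives

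$$
\hat V(x)\ge\mathbb E_\nu\min\{\pi f(\xi),Wv\}-\epsilon v
$$

for every $x\in X$. Together with (3.12), this proves (3.11). $\square$

**PROOF OF THEOREM 3.1.** Choose a rational $\alpha'>\alpha(\mathcal F)$ and $\epsilon\in(0,1/4)$ with $\alpha'(1+2\epsilon)/(1-2\epsilon)<\alpha$.

Replace each bounded demand $\xi_i$, with maximum $u_i$, by a rational constant in $[u_i/\alpha',\mathbb E\xi_i]$. Such a constant exists by Theorem 2.1(i), and it can be absorbed into $b^0$. Let $Q'$ and $z'$ refer to the new instance. Jensen's inequality gives $z'\le z_{Stoch}$. Since $b^0\ge0$, multiplying a second-stage solution by $\alpha'$ gives

$$
f_{Stoch}(\alpha'x)\le\alpha'\big(c^Tx+\mathbb E\,Q'(x,\xi/\alpha')\big)\qquad\text{for all }x\ge0.\tag{3.13}
$$

In particular $z'\ge z_{Stoch}/\alpha'>0$. If no random demand remains, we solve the resulting linear program and use (3.13).

Otherwise, Lemma 3.3 lets us choose $\tau=2^{-\mathrm{poly}(L)}\le\epsilon z'$. Solve (3.10) for the new instance with $\lceil4/\epsilon\rceil$ independent samples of size $S$. Let $\hat x$ be the solution with the smallest value $\hat z$, and return $\alpha'\hat x$.

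By Markov's inequality, $\hat z\le(1+\epsilon)z'$ except with probability $(1+\epsilon)^{-4/\epsilon}\le1/16$. For suitable $\eta$, inequality (3.11), with $\alpha'$ in place of $\alpha$, holds in all runs except with probability $1/10$. When both events occur, (3.13) yields

$$
f_{Stoch}(\alpha'\hat x)\le\alpha'\,\frac{\hat z+\tau}{1-2\epsilon}\le\alpha'\,\frac{1+2\epsilon}{1-2\epsilon}\,z_{Stoch}<\alpha\, z_{Stoch}.
$$

It remains to consider precision. Markov's inequality gives $q_F(r)\le e^r\mathbb E\xi$, so with high probability all sampled demands are at most $2^{\mathrm{poly}(L)}$. Round the demands and weights upward to polynomially many significant bits. This preserves (3.11). By Lemma 3.3, it increases the bound on $\mathbb E\hat z$ by an exponentially small multiple of $z'$, which the strict inequality above absorbs. $\square$

As in [4], the scaling also accommodates integer first-stage variables.

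**COROLLARY 3.1** *Let $\mathcal F$ be a finite family of regular laws, and fix an integer $k>\alpha(\mathcal F)$ and $\epsilon>0$. Suppose that some first-stage variables must be integers, and that the optimal cost is positive and finite. Solving a constant number of mixed integer programs of polynomial size gives, with probability at least $2/3$, a solution within a factor $k+\epsilon$ of the optimum.*

PROOF. Take $\alpha'=k$ in the preceding proof, and keep the integrality constraints in (3.10). Inequality (3.11) holds for all real $x\ge0$, and multiplication by $k$ preserves integrality. In the last step of Lemma 3.3, take $x^1$ rational and let $t$ run through multiples of its common denominator. $\square$

For exponential distributions and laws of heavy type we may take $k=2$.

## 4. A Matching Lower Bound

In this section we show that every violation of (1.2) is a computational obstruction.

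**THEOREM 4.1** *Let $F$ be any law on $\mathbb R_+$ with finite positive mean, and let $1\le\alpha<\alpha(F)$. For independent demands with law $F$, it is NP-hard to approximate $z_{Stoch}$ within a factor $\alpha$. It is also NP-hard to find $x$ with $f_{Stoch}(x)\le\alpha\,z_{Stoch}$. Both statements hold with one first-stage variable and relatively complete recourse.*

We use the following consequence of the PCP theorem [2] and parallel repetition [18]. A *Label Cover* instance is a bipartite graph with a map $\phi_{uv}:\Sigma\to\Sigma$ on each edge $(u,v)$. A labeling $\sigma$ of the vertices satisfies the edge if $\phi_{uv}(\sigma_u)=\sigma_v$. For every $\eta>0$, there is a finite set $\Sigma$ for which it is NP-hard to distinguish instances with a labeling that satisfies all edges from instances in which no labeling satisfies more than an $\eta$ fraction.

Our first step shows that a linear program can hide a group of demands.

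**LEMMA 4.1** *Fix an integer $\ell\ge2$ and $\delta\in(0,1)$. Given $k$ and a polytope $P=\{Hp\mid Gp\le g,\ p\ge0\}\subseteq[0,1]^{k\ell}$ that contains the origin, it is NP-hard to distinguish the following cases, even if $k$ is required to exceed any given constant.*

*(Y) $P$ contains the indicator vector of a set of $k$ coordinates.*

*(N) Every $w\in P$ satisfies $\sum_i(w_i-1/\ell)^+\le\delta k$.*

PROOF. Take a Label Cover instance with $\eta=\delta^2/\ell$. For each vertex $u$ introduce a vector $p_u\in\mathbb R^\Sigma_+$. Require all these vectors to have the same total mass $p_0\le1$. For each edge $(u,v)$, require that $p_v$ be the image of the measure $p_u$ under $\phi_{uv}$. These constraints are linear.

Create a block of $\ell$ coordinates for each pair consisting of an edge $(u,v)$ and a function $h:\Sigma\to\{1,\dots,\ell\}$. On this block, let $w$ be the image of $p_u$ under $h$. Let $k$ be the number of blocks. The construction has polynomial size, and repeating every block makes $k$ as large as required. A labeling that satisfies all edges gives (Y).

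Suppose instead that no labeling satisfies more than an $\eta$ fraction of the edges. By scaling, it suffices to check (N) for points with $p_0=1$. Label each vertex $u$ independently according to $p_u$. The edge $(u,v)$ is then satisfied with probability $\|p_v\|_2^2\ge\|p_u\|_2^2$. So the average of $\|p_u\|_2^2$ over the edges is at most $\eta$.

For a uniformly random $h$, the corresponding block satisfies

$$
\mathbb E_h\sum_{j=1}^\ell(w_j-1/\ell)^2=(1-1/\ell)\|p_u\|_2^2 .
$$

By the Cauchy–Schwarz inequality, the average of $\sum_j|w_j-1/\ell|$ over all blocks is at most $\sqrt{\ell\eta}=\delta$. $\square$

**PROOF OF THEOREM 4.1.** *Constants.* Fix $\beta$ with $\alpha<\beta<\alpha(F)$. Inequality (1.2) fails at $\beta$ for some $a\ge0$ and $0<s<\theta(F)$. By continuity, we may take $a$ rational. Put

$$
Y=(\xi/\beta-a)^+,\qquad Z=(\xi-a)^+,\qquad\psi=\log\mathbb Ee^{sY},\qquad t=e^{-\psi}\,\mathbb E[Ye^{sY}].
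$$

Then $\epsilon=(\psi/s-\mathbb EZ)/8$ is positive. Convexity of the logarithmic moment generating function gives $t\ge\psi/s\ge8\epsilon$. Choose positive rationals $t_1$ and $\lambda$ with

$$
t-3\epsilon\le t_1\le t-2\epsilon,\qquad st-\psi+s\epsilon\le\log\lambda\le st-\psi+2s\epsilon.\tag{4.1}
$$

Next choose $\ell$ large, and then $\delta$ small, such that $s(1+1/\ell)<\theta(F)$ and

$$
\ell\log\mathbb Ee^{sZ/\ell}\le s\,\mathbb EZ+s\epsilon,\qquad
2\delta\log\Big(\frac{e\ell}\delta\,\mathbb Ee^{s(1+1/\ell)Z}\Big)\le s\epsilon.\tag{4.2}
$$

All these constants depend only on $F$ and $\alpha$.

*The instance.* Given $P$ from Lemma 4.1, take $n=k\ell$ demands and consider

$$
\begin{aligned}
\min\quad&x+\lambda^k\,\mathbb E\,y_0(\xi)\\
&ax+y_i(\xi)\ge\xi_i,\qquad i=1,\dots,n,\\
&G^Ty'(\xi)-H^Ty(\xi)\ge0,\\
&kt_1x+y_0(\xi)-g^Ty'(\xi)\ge0,\\
&x\ge1,\qquad y_0(\xi),\,y(\xi),\,y'(\xi)\ge0,
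\end{aligned}
$$

where $y=(y_1,\dots,y_n)$. This is an instance of (1.1) of polynomial size. By duality, and because $P\subseteq\mathbb R^n_+$, its recourse function for $x\ge1$ is

$$
Q(x,\xi)=\lambda^k\Big(\max_{w\in P}\sum_iw_i(\xi_i-ax)^+-kt_1x\Big)^+ .\tag{4.3}
$$

This function is finite and non-increasing in $x$. Since $w_i\le1$ and $v^+\le e^{sv}/s$,

$$
\mathbb E\,Q(x,\xi)\le s^{-1}\big(\lambda(\mathbb Ee^{s\xi_1})^\ell e^{-st_1x}\big)^k .
$$

Taking $x$ to be a large constant shows that $1\le z_{Stoch}\le C_2$, where $C_2$ does not depend on $k$ or $P$. Below, $Y_i$ and $Z_i$ denote the copies of $Y$ and $Z$ formed from $\xi_i$.

*Case (Y).* Let $I$ be the hidden set of $k$ coordinates, and let $\mathcal A$ be the event $|\sum_{i\in I}Y_i-kt|\le\epsilon k$. Under the measure with density $\exp(s\sum_{i\in I}Y_i-k\psi)$, the variables $Y_i$, $i\in I$, are independent and identically distributed with mean $t$. For large $k$, this measure gives $\mathcal A$ probability at least $1/2$. Hence

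$$
\mu(\mathcal A)\ge\tfrac12e^{-k(st+s\epsilon-\psi)}\ge\tfrac12\lambda^{-k}.
$$

On $\mathcal A$, (4.1) and (4.3) give $Q(\beta,\xi)\ge\lambda^k\beta\epsilon k$. So every feasible $x\le\beta$ costs at least $\epsilon k/2$, which exceeds $\alpha C_2$ for large $k$. Thus $z_{Stoch}\ge\beta$, and every $\alpha$-approximate solution has $x>\beta$.

*Case (N).* Let $j=\lceil\delta k\rceil$, so that $j\le2\delta k$ for large $k$. For $w\in P$, the numbers $(w_i-1/\ell)^+$ lie in $[0,1]$ and have sum at most $j$. Therefore

$$
\max_{w\in P}\sum_iw_iZ_i\le U:=\frac1\ell\sum_iZ_i+\max_{|I|=j}\sum_{i\in I}Z_i .
$$

Bounding the exponential of the maximum by a sum over $I$, we obtain

$$
\mathbb Ee^{sU}\le\binom{k\ell}{j}\big(\mathbb Ee^{s(1+1/\ell)Z}\big)^j\big(\mathbb Ee^{sZ/\ell}\big)^{k\ell}\le e^{ks(\mathbb EZ+2\epsilon)},
$$

where the last step follows from $\binom{k\ell}{j}\le(e\ell/\delta)^j$ and (4.2). By (4.1),

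$$
\mathbb E\,Q(1,\xi)\le s^{-1}\lambda^ke^{-skt_1}\,\mathbb Ee^{sU}\le s^{-1}e^{k(s\mathbb EZ-\psi+7s\epsilon)}=s^{-1}e^{-s\epsilon k}.
$$

For large $k$ this gives $\alpha\,z_{Stoch}<\beta$. In particular, every $\alpha$-approximate solution has $x<\beta$.

An approximate value or an approximate solution therefore distinguishes (Y) from (N). $\square$

Theorems 3.1 and 4.1 together prove Theorem 1.1.

## 5. Cost Uncertainty and Multiple Stages

In this section we show that two extensions of the model leave the threshold unchanged.

### 5.1 Cost and Right Hand Side Uncertainty

Let the second-stage cost of $y_j$ be $\zeta_jd_j$. The random vector $\zeta\in[0,1]^{n_2}$ is independent of $\xi$, can be sampled, and is observed before $y$ is chosen. Suppose that we know $\Gamma$ with $\mathbb E\min_j\zeta_j\ge1/\Gamma$.

For independent uniform multipliers we may take $\Gamma=n_2+1$. This is the example for which [4, Theorem 3.1] exhibits a stochasticity gap of $n_2+1$. Here that number affects only the running time.

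**THEOREM 5.1** *Let $\mathcal F$ be a finite family of regular laws and let $\alpha>\alpha(\mathcal F)$. With random costs as above, the guarantee of Theorem 3.1 is achieved in time polynomial in $L$ and $\Gamma$.*

PROOF. Write $Q_\zeta$ for the recourse function with multipliers $\zeta$, and put $\bar Q=\mathbb E_\zeta Q_\zeta$. Feasibility does not depend on $\zeta$. Where the second stage is feasible, $(\min_j\zeta_j)Q\le Q_\zeta\le Q$, and hence

$$
Q_\zeta\le Q\le\Gamma\bar Q .
$$

Bounded demands are removed as before. Lemma 3.3 holds for $\bar Q$, with the lower bound on the optimum divided by $\Gamma$. Consequently (3.12) holds for $f=\bar Q(x,\cdot)$.

Attach an independent copy of $\zeta$ to each scenario in (3.10). Where $\bar Q>0$,

$$
\min\{\pi Q_\zeta,\Gamma Wv\}\ge\frac{Q_\zeta}{\bar Q}\,\min\{\pi\bar Q,Wv\}.
$$

Averaging over $\zeta$ shows that (3.12) holds for the new samples, with the cap $\Gamma Wv$ in place of $Wv$. For fixed $(\omega,\zeta)$, the recourse function is still a maximum of at most $2^{m+n_2}$ affine functions of $x$. The bound on the VC dimension is therefore unchanged. The rest of the proofs of Lemma 3.4 and Theorem 3.1 applies with $\Gamma W$ in place of $W$. $\square$

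The instances of Theorem 4.1 have a single non-zero second-stage cost. The lower bound thus persists with uniform multipliers, after that cost is doubled.

### 5.2 A Fixed Number of Stages

Fix $T\ge1$. We first choose $x_0\ge0$. At each stage $t=1,\dots,T$, we observe a demand vector $\xi^t$ and choose $x_t\ge0$ subject to

$$
\sum_{j=0}^tA_{tj}x_j\ge b^0_t+D_t\xi^t.\tag{5.1}
$$

The objective is $\mathbb E\sum_tc_t^Tx_t$, and $z$ denotes its optimal value. The data $c_t,b^0_t,D_t$ are non-negative. All demands are independent, with laws in $\mathcal F$.

**THEOREM 5.2** *Fix $T$, a finite family $\mathcal F$ of regular laws and $\alpha>\alpha(\mathcal F)$. Given an instance with $z<\infty$ and $\tau\in(0,1)$, a randomized algorithm finds, with probability at least $2/3$, a feasible policy of expected cost at most $\alpha z+\tau$. Its running time is polynomial in $L$ and $\log(1/\tau)$. The policy solves one linear program of polynomial size at each stage.*

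PROOF. Choose a rational $\alpha'>\alpha(\mathcal F)$ and $\epsilon\in(0,1/4)$ with $\alpha'(1+\epsilon)(1-2\epsilon)^{-T}<\alpha$. Replace bounded demands by constants as in Theorem 3.1. This does not increase $z$, because a policy can be averaged over these demands.

Put $V_{T+1}=0$ and define

$$
Q_t(x_{<t},\xi^t)=\inf\{c_t^Tx_t+V_{t+1}(x_{\le t})\mid x_t\ge0,\ (5.1)\},\qquad V_t=\mathbb E\,Q_t(\cdot,\xi^t).
$$

Define $\hat Q_t$ and $\hat V_t$ by the same backward recursion, replacing each expectation by a weighted average as in (3.10) over fresh scenarios. Let $\hat z=\min_{x_0\ge0}\{c_0^Tx_0+\hat V_1(x_0)\}$.

Backward induction gives $\mathbb E\hat V_t\le V_t$ pointwise, so $\mathbb E\hat z\le z$. It also shows that $\hat Q_t(x_{<t},\cdot)$ is finite everywhere whenever $V_t(x_{<t})<\infty$, because the remaining demands are unbounded. Such an $x_{<t}$ exists since $z<\infty$.

Given the samples of the later stages, $\hat Q_t$ is the recourse function of an instance of (1.1) with first stage $x_{<t}$. This instance has polynomial size because $T$ is fixed. It has finite value because a finite polyhedral function is integrable. Apply Lemma 3.4 at each stage, with additive error $\tau'$. With probability at least $1-T\eta$,

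$$
\mathbb E\,\hat Q_t(x_{<t},\xi^t/\alpha')\le\frac{\hat V_t(x_{<t})+\tau'}{1-2\epsilon}\qquad\text{for all } t\text{ and }x_{<t}.\tag{5.2}
$$

Start from a minimizer $x_0$ for $\hat z$. At stage $t$, compute a minimizer $x_t$ in $\hat Q_t(x_{<t},\xi^t/\alpha')$. The policy implements $\alpha'x_t$ for $t=0,\dots,T$, which satisfies (5.1). By (5.2) and backward induction, its expected cost is at most

$$
\alpha'(1-2\epsilon)^{-T}(\hat z+T\tau').
$$

Repetition gives $\hat z\le(1+\epsilon)z$, as in Theorem 3.1. Taking $\tau'=\tau/(2\alpha T)$ and $\eta$ small, and rounding as before, completes the proof. $\square$

The factor $\alpha$ is thus paid only once across the stages. Theorem 4.1 supplies the matching lower bound, because its instances have optimal value at least one.

## 6. Conclusions

For two-stage problems of the form (1.1) with independent demands and regular tails, inequality (1.2) determines the approximation threshold, provided that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The static solution of Bertsimas and Goyal attains it for bounded demands. For unbounded demands, their scaling step combined with single-outlier scenarios approaches the threshold whenever it is finite.

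Three questions remain open. For laws outside Definition 1.1, we prove only the lower bound. For light unbounded tails, we do not determine how the best ratio grows with the size of the instance. Finally, the degree of our running time depends on the distance from the threshold, and we do not know whether laws of heavy type admit a fully polynomial scheme.
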